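\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{problem}[theo]{Problem}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sclr}[1]{\langle#1\rangle}
\newcommand{\prox}[1]{\mathrm{Prox}_{#1}}
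\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\DRS}{DRS}

\title{Logarithmic complexity and linear convergence of Douglas-Rachford splitting for nonconvex stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Douglas-Rachford splitting for nonconvex control-affine optimal control problems, including problems on finite scenario trees. Caffier, Malisani and Pfeiffer proved that its iterates have strong cluster points, all stationary. Under their assumptions, we prove that the whole sequence converges linearly in $L^\infty$, from every feasible initial guess, for almost every value of a finite-dimensional parameter: the initial state, or a linear term in the final cost. On average over this parameter, only $O(\log(1/\eps))$ iterations have a residual above $\eps$, even for the worst initial guess. We bound the dimension of the set of slow parameters, and we show that these estimates are sharp. For all parameters, we also extend the theorem on cluster points to strictly convex control costs and irregular initial guesses.
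\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this article is the speed of a splitting method for nonconvex stochastic optimal control in continuous time. We want to know whether the whole sequence of iterates converges and how many iterations a given accuracy requires, without assuming analytic data or any second-order condition.

After fixing notations, we state the problem in Subsection~\ref{subsec:problem}. Subsection~\ref{subsec:review} recalls the method and what is known about it, and Subsection~\ref{subsec:contrib} describes our results.

\subsection{Notations}

The Euclidean norm is $|\cdot|$, the open ball of center $y$ and radius $t$ is $B(y,t)$, and $\vol$ and $\mathscr{H}^d$ are the Lebesgue and $d$-dimensional Hausdorff outer measures. We work in $\cH=L^2(0,T;\R^m)$, with norm $\norm{\cdot}$, and write $\norm{\cdot}_\infty$ for the essential supremum norm. A sequence converges \emph{linearly} if its distance to the limit is $O(q^k)$ for some $q<1$.

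The convex and Fr\'echet subdifferentials are $\partial$ and $\hat\partial$. A point $w$ is \emph{stationary} for $\varphi$ if $0\in\hat\partial\varphi(w)$. Finally, $\prox{\gamma\varphi}(u)$ is the set of minimizers of $\varphi+\frac1{2\gamma}\norm{\cdot-u}^2$.

\subsection{Optimal control and scenario trees}
\label{subsec:problem}

\paragraph*{Problem formulation}
Fix times $0=\tau_0<\dots<\tau_J=T$. Given functions $\psi_j\colon\R^m\to\R\cup\{+\infty\}$, we write $\psi(t,\cdot)=\psi_j$ for $t\in(\tau_j,\tau_{j+1})$, and similarly for other families indexed by $j$.

\begin{problem}
\label{pb:main}
Minimize $\phi=\phi_1+\phi_2$ over $\cH$, where
\[
\phi_1(u)=\int_0^T\big(\ell_0(u)+\ell_1(x[u])\big)\dd t+g(x[u](T)),\qquad
\phi_2(u)=\int_0^T\psi(t,u(t))\dd t,
\]
and $x[u]$ solves $\dot x=f(u,x):=f_0(x)+f_1(x)u$ with $x(0)=x_0\in\R^n$.
\end{problem}

\paragraph*{Scenario decomposition}
A stochastic problem with finitely many scenarios takes this form once the states and controls of all scenarios are stacked \cite[Section~5]{CMP}. The expected cost is $\phi_1$, and $\phi_2$ carries the control and non-anticipativity constraints. The proximal step on $\phi_1$ then splits into one small problem per scenario, as in progressive hedging \cite{RW}.

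\subsection{The Douglas-Rachford method and earlier results}
\label{subsec:review}

A Douglas-Rachford splitting (DRS) \emph{step} with input $u$ and stepsize $\gamma>0$ computes
\begin{equation}
\label{eq:step}
\begin{gathered}
v\in\prox{\gamma\phi_1}(u),\qquad w=\prox{\gamma\phi_2}(2v-u),\qquad u^+=u+w-v,\\
\cL=\phi_1(v)+\phi_2(w)+\tfrac1\gamma\sclr{u-v,w-v}+\tfrac1{2\gamma}\norm{w-v}^2 .
\end{gathered}
\end{equation}
We write $\DRS(u;\gamma)=(\cL,v,w,u^+)$. The number $\cL$ is the value of the Douglas-Rachford envelope, and $r=\norm{w-v}$ is the \emph{residual}.

\paragraph*{Subsequential convergence}
The nonconvex theory in finite dimension is due to Li and Pong \cite{LP} and to Themelis and Patrinos \cite{TP}. Caffier, Malisani and Pfeiffer \cite{CMP} designed an adaptive version for Problem~\ref{pb:main}. For a strongly convex $\ell_0$ and a piecewise H\"older initial guess, their main result \cite[Theorem~4.9]{CMP} says that strong cluster points exist and are stationary. Their estimate $\min_{i\le k}r_i=o(k^{-1/2})$ amounts to $o(\eps^{-2})$ iterations for a residual $\eps$. They point out that their experiment displays a linear rate, faster than this estimate.

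\paragraph*{Convergence of the whole sequence}
The results we know of need more structure. For DRS in finite dimension, one assumes a Kurdyka-{\L}ojasiewicz property \cite{LP,TP} or an error bound \cite{At}. In optimal control, error bounds are derived from second-order sufficient conditions \cite{OV}, and a {\L}ojasiewicz-Simon inequality is available for a class of unconstrained analytic problems \cite{Sc}. A policy gradient method converges linearly under conditions such as a short horizon or a strong dissipation \cite{RSZ}.

\paragraph*{Generic and average-case results}
That linear perturbations make finite-dimensional problems nondegenerate is classical \cite{SR,DIL}. The use of Sard's theorem for nonsmooth maps to get finitely many solutions goes back to Rader \cite{Ra}. In optimal control, the shooting map is the usual tool for studying conjugate points; see \cite{BMN} for generic results with smooth data and no control constraint. Averaging an iteration count over perturbations of the data is the idea of smoothed analysis \cite{ST}. Cortild and Cartis \cite{CC} obtained logarithmic bounds of this type for gradient descent in finite dimension, under structural conditions such as radial monotonicity.

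\subsection{Contributions and main result}
\label{subsec:contrib}

We let Problem~\ref{pb:main} depend on a parameter $\theta$ in an open set $\Theta\subset\R^n$, in one of two ways.
\begin{itemize}
\item Family (I): the initial state is $x_0=\theta$, and $\Theta=\R^n$.
\item Family (II): $x_0$ is fixed and the final cost is $g+\sclr{\theta,\cdot}$, assumed bounded below for each $\theta\in\Theta$. For a quadratic tracking cost, varying $\theta$ means varying the targets, and $\Theta=\R^n$.
\end{itemize}
Thus only $n$ real numbers vary, although the unknown is infinite-dimensional. Our main result is Theorem~\ref{thm:main}. It concerns the algorithm of \cite{CMP}, holds under the assumptions of \cite{CMP}, and gives the first three items below.
\begin{enumerate}[label=\arabic*.]
\item For almost every $\theta$, the whole sequence converges linearly in $L^\infty$ to a stationary point, whatever the initial guess.
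\item The number of iterations with residual above $\eps$, maximized over all initial guesses, is at most $\kappa(\theta)\log(1/\eps)$, where $\kappa$ is locally in weak $L^1$. Its integral over a compact set of parameters is $O(\log(1/\eps))$. These bounds count all iterations from the first one.
\item For $0<s<n$, this number is $O(\eps^{-s})$ outside an $\mathscr H^{n-s}$-null set of parameters. The iterates have finite length outside a set of dimension at most $n-1$.
\item For \emph{every} $\theta$, the conclusion of \cite[Theorem~4.9]{CMP} holds with strict instead of strong convexity, and for every feasible initial guess. Convexity alone makes all weak cluster points stationary (Theorem~\ref{thm:cluster}).
\end{enumerate}
These statements are sharp. The bounds of item~2 are attained up to constants, and the dimension $n-s$ in item~3 cannot be lowered for $s<1$. The whole sequence can diverge for $C^\infty$ data, so ``almost every'' is needed in item~1. Strong cluster points may not exist if the control cost is only convex.

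Items 2 and 3 come from one inequality, Proposition~\ref{prop:count}. It bounds the number of iterations with residual of order $\eps$ by the density, at $\theta$ and at scale $\eps$, of a fixed finite measure on $\R^n$.

\subsection{Organization of the paper}

Section~\ref{sec:abstract} collects estimates on DRS steps. Section~\ref{sec:algo} presents the algorithm and studies its cluster points. Section~\ref{sec:rates} proves the main result. Section~\ref{sec:examples} treats scenario trees and sharpness. Technical proofs are in the appendix.

\section{DRS steps in a nonconvex setting}
\label{sec:abstract}

In this section $\phi_2$ is any proper convex lower semicontinuous (lsc) function on $\cH$. We assume that $\phi_1$ is finite on a convex set $\cB\supset\dom\phi_2$, and that there is a map $\nabla\phi_1\colon\cB\to\cH$ such that, for $a,b\in\cB$,
\begin{equation}
\label{eq:smooth}
\begin{gathered}
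\norm{\nabla\phi_1(a)-\nabla\phi_1(b)}\le\Lambda\norm{a-b},\\
|\phi_1(a)-\phi_1(b)-\sclr{\nabla\phi_1(b),a-b}|\le\tfrac\Lambda2\norm{a-b}^2 .
\end{gathered}
\end{equation}
Then $\hat\partial\phi=\nabla\phi_1+\partial\phi_2$ on $\dom\phi_2$, and
\begin{equation}
\label{eq:weakconvex}
\phi(w)-\phi(w')\le\norm e\,\norm{w-w'}+\tfrac\Lambda2\norm{w-w'}^2
\qquad\text{for } e\in\hat\partial\phi(w),\ w'\in\dom\phi_2 .
\end{equation}
A step \eqref{eq:step} is called \emph{regular} if $v\in\cB$ and $u=v+\gamma\nabla\phi_1(v)$.

\subsection{Estimates on the envelope}

The next lemma is essentially contained in \cite{TP}. We prove it because smoothness is assumed only on $\cB$.

\begin{lemm}
\label{lem:step}
Consider a regular step with residual $r$.
\begin{enumerate}
\item There is $e\in\hat\partial\phi(w)$ with $\norm e\le(\gamma^{-1}+\Lambda)r$.
\item We have $|\cL-\phi(w)-\frac{r^2}{2\gamma}|\le\frac\Lambda2r^2$.
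\item If $\gamma\Lambda\le1/2$ and the step $(\cL',v',w',u')=\DRS(u^+;\gamma)$ is regular, then
$\cL-\cL'\ge\frac{1-2\gamma\Lambda}{2\gamma(1+\gamma\Lambda)}r^2$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $q=\nabla\phi_1(v)$. Since $(v-w)/\gamma-q\in\partial\phi_2(w)$, we can take $e=(v-w)/\gamma+\nabla\phi_1(w)-q$ in (i). Point (ii) follows from \eqref{eq:smooth}.

For (iii), set $q'=\nabla\phi_1(v')$, $\Delta=q'-q$ and $d=v'-v$. From $u^+=w+\gamma q=v'+\gamma q'$ we get $w-v'=\gamma\Delta$ and $w-v=d+\gamma\Delta$. The point $w'$ minimizes $\phi_2+\sclr{q',\cdot-v'}+\frac1{2\gamma}\norm{\cdot-v'}^2$. Hence $\cL'\le\phi_1(v')+\phi_2(w)+\gamma\sclr{q',\Delta}+\frac\gamma2\norm\Delta^2$, and
\[
\cL-\cL'\ge\phi_1(v)-\phi_1(v')+\sclr{q',d}-\gamma\norm\Delta^2+\frac{\norm d^2}{2\gamma}
\ge\frac{(1-2\gamma\Lambda)(1+\gamma\Lambda)}{2\gamma}\norm d^2 .
\]
We conclude with $r\le(1+\gamma\Lambda)\norm d$.
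\end{proof}

\subsection{From an error bound to linear convergence}

Let $\cS$ be the set of stationary points of $\phi$. We call $\phi$ \emph{nondegenerate} if $\cS$ is finite and non-empty, $\phi$ is injective on $\cS$, and for some constant $A$,
\begin{equation}
\label{eq:EB}
\dist(w,\cS)\le A\norm e\qquad\text{for all } w\in\dom\phi_2,\ e\in\hat\partial\phi(w).
\end{equation}
The following argument is of the type introduced in \cite{LT}. Injectivity is required because an adaptive method may settle on a stepsize for which $\prox{\gamma\phi_1}$ is multivalued.

\begin{lemm}
\label{lem:linear}
Let $\phi$ be nondegenerate, and let $(\cL_k,v^{(k)},w^{(k)},u^{(k+1)})=\DRS(u^{(k)};\gamma)$ be regular steps with residuals $r_k$. Suppose that $(\cL_k)$ is bounded below and $\cL_{k+1}\le\cL_k-cr_k^2$ with $c>0$. Then $v^{(k)}$ and $w^{(k)}$ converge linearly in $\cH$ to a point of $\cS$.
\end{lemm}

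\begin{proof}
The sequence $(\cL_k)$ converges and $r_k\to0$. Let $\bar w_k\in\cS$ be closest to $w^{(k)}$. By \eqref{eq:EB} and Lemma~\ref{lem:step}(i), $\norm{w^{(k)}-\bar w_k}=O(r_k)$. Using \eqref{eq:weakconvex} at both points and Lemma~\ref{lem:step}(ii), we obtain $|\cL_k-\phi(\bar w_k)|=O(r_k^2)$. So $\phi(\bar w_k)$ converges, $\bar w_k$ is eventually equal to some $\bar w$, and $\cL_k\downarrow\phi(\bar w)$. For large $k$ and some constant $A'>1$,
\[
cr_k^2\le\cL_k-\phi(\bar w)\le A'(\cL_k-\cL_{k+1}).
\]
Therefore $\cL_k-\phi(\bar w)$, $r_k$ and $\norm{w^{(k)}-\bar w}$ tend to zero linearly.
\end{proof}

\section{The extended DRS algorithm}
\label{sec:algo}

\subsection{Algorithm and assumptions}

\begin{algorithm}[ht]
\caption{Extended DRS algorithm of \cite{CMP}}
\label{algo}
\begin{algorithmic}[1]
\Require $u^{(0)}\in\dom\phi_2$, $C>0$, $\bar\gamma>0$, $\beta\in(0,1/2)$
\State $\gamma\gets\bar\gamma$
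\For{$k=0,1,2,\dots$}
\Loop
\State $(\cL,v,w,u^+)\gets\DRS(u^{(k)};\gamma)$
\If{$\norm{v-u^{(k)}}\le C$}
\State $(\cL',v',w',u')\gets\DRS(u^+;\gamma)$
\State \textbf{exit loop if} $\cL'\le\cL-\frac\beta\gamma\norm{w-v}^2$ and $\phi(w')\le\cL'$
\EndIf
\State $\gamma\gets\gamma/2$
\EndLoop
\State $(\gamma_k,\cL_k,v^{(k)},w^{(k)},u^{(k+1)})\gets(\gamma,\cL,v,w,u^+)$
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is a sequence produced by Algorithm~\ref{algo}, for any initial guess and any selection of proximal points. It is understood that two calls of $\DRS$ with the same arguments give the same output. We set $r_k=\norm{w^{(k)}-v^{(k)}}=\norm{u^{(k+1)}-u^{(k)}}$.

\begin{rema}
This is a compact form of \cite[Algorithm~5]{CMP}. There the product $\gamma L$ never changes, so the decay test is ours with $\beta=(\frac12-\gamma L)/(1+\gamma L)^2$. Also, the test involving $C$ stays true when $\gamma$ is halved \cite[Lemma~2.3]{CMP}. The last test is printed in \cite{CMP} with $v'$ in place of $w'$, which would reject every infeasible $v'$. We read it with $w'$, as in \cite{TP}, from which it is taken.
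\end{rema}

\begin{assump}
\label{ass:1}
The functions $\ell_0,\ell_1,g,f_0,f_1$ have locally Lipschitz first derivatives. The costs $\ell_0,\ell_1,g$ are bounded below, $\ell_0$ is convex, and $f_0,f_1$ grow at most linearly. Each $\psi_j$ is proper, convex and lsc, with domain in $\{|\cdot|\le\rho\}$.
\end{assump}

\begin{assump}
\label{ass:2}
Each $h_j:=\ell_0+\psi_j$ is $\alpha$-strongly convex, with $\alpha>0$.
\end{assump}

Assumption~3 of \cite{CMP} is Assumption~\ref{ass:1} together with the strong convexity of $\ell_0$, so it implies both. Assumption~\ref{ass:1} is in force from now on. We never use a global Lipschitz constant of $\nabla\ell_0$. Costs such as $|u|^4$, for which $\phi_1$ is not finite on all of $\cH$, are allowed.

\paragraph*{Constants}
We fix one of the families (I), (II) and a compact set $K\subset\Theta$. In family (II) the final costs have a common lower bound for $\theta\in K$, because $\theta\mapsto\inf(g+\sclr{\theta,\cdot})$ is concave and finite on $\Theta$. The letter $M$ denotes constants which may change from line to line. They depend only on $K$, $(C,\bar\gamma,\beta)$, $n,m,T,\rho$, the growth constants, lower bounds and local $C^{1,1}$ norms of the data, and, where relevant, $\alpha$ and the fixed $x_0$. \emph{They depend neither on $\theta\in K$ nor on the run.} We write $\phi^\theta$ only when the parameter must be displayed.

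\medskip
Let $G$ be the part of $\phi_1$ that depends on the state, so that $\phi_1(u)=\int_0^T\ell_0(u)\dd t+G(u)$. The costate $p[u]$ solves
\[
-\dot p=\nabla\ell_1(x)+\mathrm D_xf(u,x)^\top p,\qquad x=x[u],
\]
with $p(T)=\nabla g(x(T))$ in family (I) and $p(T)=\nabla g(x(T))+\theta$ in family (II). We set $z[u]=f_1(x[u])^\top p[u]$. We also set $\pi[u]=p[u](0)$ in family (I) and $\pi[u]=x[u](T)$ in family (II).

\begin{lemm}
\label{lem:state}
Let $\theta,\theta'\in K$ and $\norm u,\norm{u'}\le R$, and put $d=\norm{u'-u}+|\theta'-\theta|$. Denote by $x,p,z,\pi$ and $x',p',z'$ the objects attached to $(u,\theta)$ and $(u',\theta')$. With $M$ depending also on $R$:
\begin{enumerate}
\item $\norm{(x,p,z)}_\infty\le M$ and $\norm{(x',p',z')-(x,p,z)}_\infty\le Md$;
\item $|G^{\theta'}(u')-G^\theta(u)-\sclr{z,u'-u}-\sclr{\pi,\theta'-\theta}|\le Md^2$;
\item for fixed $\theta$, if $u_k\rightharpoonup u$, then $G(u_k)\to G(u)$ and $z[u_k]\to z[u]$ uniformly.
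\end{enumerate}
\end{lemm}

\begin{proof}
See Appendix~\ref{app:state}.
\end{proof}

We also use a standard rule \cite[Proposition~16.63]{BC}. If the functions $\varphi_j$ are proper, convex and lsc, then $\zeta\in\cH$ is a subgradient of $\int_0^T\varphi(t,\cdot)\dd t$ at $w\in\cH$ if and only if $\zeta(t)\in\partial\varphi(t,w(t))$ almost everywhere. By Lemma~\ref{lem:state}, \eqref{eq:smooth} holds on every ball of $L^\infty$ with $\nabla\phi_1(v)=\nabla\ell_0(v)+z[v]$. Therefore
\begin{equation}
\label{eq:pointwise}
e\in\hat\partial\phi(w)\iff e(t)-z[w](t)\in\partial h(t,w(t))\quad\text{for a.e. } t .
\end{equation}

\subsection{Well-posedness and cluster points}

Define $\delta\in(0,1/2)$ by $\frac{1-2\delta}{2(1+\delta)}=\beta$. By Lemma~\ref{lem:step}, regular steps pass both tests of line~7 when $\gamma\Lambda\le\delta$.

\begin{prop}
\label{prop:wp}
There is a ball $\cB$ of $L^\infty$, of radius at most $M$, for which all steps computed by Algorithm~\ref{algo} with $\theta\in K$ are regular. Each iteration terminates, $\gamma_k\ge1/M$, $r_k\le M$, and $r_k\to0$. Moreover, there are $e^{(k)}\in\hat\partial\phi(w^{(k)})$ such that
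\begin{gather}
\norm{e^{(k)}}\le Mr_k,\qquad|\cL_k-\phi(w^{(k)})|\le Mr_k^2,\label{eq:run}\\
\cL_{k+1}\le\cL_k-(\beta/\bar\gamma)\,r_k^2\quad\text{whenever }\gamma_{k+1}=\gamma_k.\label{eq:decay}
\end{gather}
\end{prop}

\begin{proof}
\textit{Step 1: bounds in $\cH$.} The function $\phi_1$ is proper, bounded below and weakly sequentially lsc by Lemma~\ref{lem:state}(iii), so its proximal points exist. The input of a step is either $u^{(0)}$ or the output of a step that passed line~5. Its norm is thus at most $\rho\sqrt T+C$. Comparing $v$ with the null control gives
\[
\norm{v-u}^2\le\norm u^2+2\bar\gamma\,(\phi_1(0)-\inf\phi_1)\le M .
\]
Hence $\norm{z[v]}_\infty\le Z$ in every step, for a uniform constant $Z>0$. As $G$ is differentiable, the optimality condition for $v$ reads $u=v+\gamma q$ with $q=\nabla\ell_0(v)+z[v]$. It follows that $u^+=w+\gamma q$.

\textit{Step 2: pointwise bounds.} Let $a(R)=Z+\max_{|b|\le R}|\nabla\ell_0(b)|$. At almost every time, the monotonicity of $\nabla\ell_0$ gives $\sclr{q,w-v}\le\sclr{\nabla\ell_0(w)+z[v],w-v}$, whence
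\[
|u^+|^2-|u|^2=|w|^2-|v|^2+2\gamma\sclr{q,w-v}\le(\rho+|v|)\big(\rho-|v|+2\bar\gamma a(\rho)\big).
\]
So $|u^+|\le|u|$ where $|v|\ge R_1:=\rho+2\bar\gamma a(\rho)$. Elsewhere $|u^+|\le R_2:=\rho+\bar\gamma a(R_1)$. By induction, every input satisfies $\norm u_\infty\le R_2$. Monotonicity also gives $|u-v|^2\le\gamma\sclr{\nabla\ell_0(u)+z[v],u-v}$, so $\norm{u-v}_\infty\le\gamma a(R_2)$. All steps are therefore regular for the ball $\cB$ of radius $R_2+\bar\gamma a(R_2)$, on which \eqref{eq:smooth} holds with $\Lambda\le M$. In particular $r_k\le M$.

\textit{Step 3: the tests.} All tests are passed as soon as $\gamma\Lambda\le\delta$ and $\gamma a(R_2)\sqrt T\le C$. This gives termination and $\gamma_k\ge1/M$. Lemma~\ref{lem:step} yields \eqref{eq:run}. If $\gamma_{k+1}=\gamma_k$, then $\cL_{k+1}$ is the value $\cL'$ accepted at iteration $k$, which proves \eqref{eq:decay}. Finally, $\gamma_k$ is eventually constant and $\cL_k$ is bounded below by \eqref{eq:run}, so $r_k\to0$.
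\end{proof}

\begin{theo}
\label{thm:cluster}
Under Assumption~\ref{ass:1}, for every run, $(v^{(k)})$ and $(w^{(k)})$ have the same non-empty set of weak cluster points, and all of them are stationary. If the functions $h_j$ are strictly convex, every weakly convergent subsequence converges strongly.
\end{theo}

\begin{proof}
Both sequences are bounded and their difference tends to zero. Suppose that $w^{(k)}\rightharpoonup\bar w$ along a subsequence. By \eqref{eq:run} and Lemma~\ref{lem:state}(iii), $\zeta_k:=e^{(k)}-z[w^{(k)}]$ converges strongly to $\zeta:=-z[\bar w]$. By \eqref{eq:pointwise}, $\zeta_k$ is a subgradient of the convex lsc functional $\int_0^Th(t,\cdot)\dd t$ at $w^{(k)}$. The subgradient inequality passes to the limit, so $\zeta$ is a subgradient at $\bar w$. Thus $\bar w$ is stationary.

Every subsequence has a further subsequence along which $\zeta_k\to\zeta$ almost everywhere. For almost every $t$, a cluster point $b$ of the bounded sequence $w^{(k)}(t)$ then satisfies $\zeta(t)\in\partial h(t,b)$. Strict convexity forces $b=\bar w(t)$, and dominated convergence concludes the proof.
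\end{proof}

This theorem contains \cite[Theorem~4.9]{CMP}. For Problem~\ref{pb:main}, it also answers the question on weak cluster points in \cite[Remark~2.9]{CMP}. Complete continuity of the gradient is used in a similar way for the proximal gradient method in \cite{NW}.

\section{Rates for the optimal control problem}
\label{sec:rates}

Assumptions~\ref{ass:1} and~\ref{ass:2} hold in this section. We first show that almost stationary controls are close to an $n$-parameter Lipschitz family. We deduce a bound on the number of iterations, then nondegeneracy for almost every parameter, and finally the main theorem.

\subsection{The shooting map}

Let $h_j^*$ be the convex conjugate of $h_j$. The map $\nabla h_j^*=(\partial h_j)^{-1}$ is $1/\alpha$-Lipschitz and bounded by $\rho$. Consider Pontryagin's system
\begin{equation}
\label{eq:ham}
\dot x=f(W,x),\qquad-\dot p=\nabla\ell_1(x)+\mathrm D_xf(W,x)^\top p,\qquad W=\nabla h^*\big(t,-f_1(x)^\top p\big).
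\end{equation}
Its right-hand side is locally Lipschitz in $(x,p)$. Since $|W|\le\rho$, Gronwall's lemma bounds first $x$ and then $p$ in terms of their values at any one time. Solutions therefore exist on $[0,T]$ and are unique. For $y\in\R^n$, define a solution $(x_y,p_y)$ and a vector $F(y)$ by
\[
\begin{array}{lll}
\text{family (I):}&(x_y,p_y)(T)=(y,\nabla g(y)),&F(y)=x_y(0);\\[2pt]
\text{family (II):}&(x_y,p_y)(0)=(x_0,y),&F(y)=p_y(T)-\nabla g(x_y(T)).
\end{array}
\]
Let $W(y)$ be the corresponding control. The maps $F\colon\R^n\to\R^n$ and $W\colon\R^n\to\cH$ are Lipschitz on bounded sets, and \emph{they do not depend on $\theta$}. By \eqref{eq:pointwise}, $W(y)$ is stationary for the parameter $\theta$ whenever $F(y)=\theta$. The next lemma is a quantitative converse.

\begin{lemm}
\label{lem:shadow}
There is a closed ball $Y\subset\R^n$, centered at $0$ and of radius at most $M$, with the following property. For all $\theta\in K$, $w\in\dom\phi_2$ and $e\in\hat\partial\phi^\theta(w)$, some $y\in Y$ satisfies
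\[
|F(y)-\theta|+\norm{w-W(y)}\le M\norm e .
\]
\end{lemm}

\begin{proof}
Let $(x,p)=(x[w],p[w])$. Take $y=x(T)$ in family (I) and $y=p(0)$ in family (II). Since $\norm w_\infty\le\rho$, Lemma~\ref{lem:state} gives $|y|\le M$, and both $(x,p)$ and $(x_y,p_y)$ stay in a fixed bounded set. By \eqref{eq:pointwise},
\begin{equation}
\label{eq:feedback}
w=\nabla h^*\big(t,e-f_1(x)^\top p\big).
\end{equation}
Hence $(x,p)$ solves \eqref{eq:ham} up to an additive error of norm at most $M|e(t)|$. It agrees with $(x_y,p_y)$ at one end of $[0,T]$, so Gronwall's lemma gives $\norm{(x,p)-(x_y,p_y)}_\infty\le M\norm e$. Now $\theta=x(0)$ in family (I) and $\theta=p(T)-\nabla g(x(T))$ in family (II). This bounds $F(y)-\theta$. The bound on $w-W(y)$ follows from \eqref{eq:feedback}.
\end{proof}

\subsection{Counting the iterations}

Let $\bar r\le M$ be the bound on all residuals given by Proposition~\ref{prop:wp}. Let $Y'$ be the ball obtained by adding $\sqrt n\,\bar r$ to the radius of $Y$. We define a finite Borel measure on $\R^n$ by
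\[
\mu(E)=\vol\big(Y'\cap F^{-1}(E)\big).
\]
It depends neither on $\theta$ nor on the run. The proof below estimates near-critical values cube by cube, in the spirit of Yomdin's quantitative Sard theorem \cite{Yo}.

\begin{prop}
\label{prop:count}
For every $\theta\in K$, every run and every $\eps\in(0,\bar r]$,
\[
\#\{k:\ \eps/2<r_k\le\eps\}\le M\eps^{-n}\mu\big(B(\theta,M\eps)\big).
\]
\end{prop}

\begin{proof}
Let $I$ be the set of indices to be counted. By \eqref{eq:run} and Lemma~\ref{lem:shadow}, for each $k\in I$ there is $y_k\in Y$ with
\begin{equation}
\label{eq:yk}
|F(y_k)-\theta|+\norm{w^{(k)}-W(y_k)}\le M\eps .
\end{equation}
Partition $\R^n$ into cubes of side $\eps$. A cube containing some $y_k$ lies in $Y'$, where $F$ is Lipschitz. By \eqref{eq:yk} it lies in $Y'\cap F^{-1}(B(\theta,M\eps))$. So there are at most $\eps^{-n}\mu(B(\theta,M\eps))$ such cubes.

Group the indices of $I$ according to the cube containing $y_k$ and the value of $\gamma_k$. Since $\gamma_k\ge1/M$, the stepsize takes at most $M$ values. It remains to show that each group has at most $M$ elements.

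Consider a group with $\nu$ elements, the first being $k$ and the last $l$. As $W$ is Lipschitz on $Y$, \eqref{eq:yk} gives $\norm{w^{(k)}-w^{(l)}}\le M\eps$. By \eqref{eq:weakconvex} and \eqref{eq:run}, it follows that $\cL_k-\cL_l\le M\eps^2$. On the other hand, the stepsize is nonincreasing, hence constant from $k$ to $l$. So \eqref{eq:decay} applies to all iterations in between, and
\[
\cL_k-\cL_l\ge\frac\beta{\bar\gamma}\sum_{i=k}^{l-1}r_i^2\ge\frac{\beta\eps^2}{4\bar\gamma}(\nu-1).
\]
Thus $\nu\le M$.
\end{proof}

\subsection{Nondegeneracy for almost every parameter}

\begin{prop}
\label{prop:generic}
For almost every $\theta\in\Theta$, the function $\phi^\theta$ is nondegenerate.
\end{prop}

\begin{proof}
It suffices to consider $\theta\in K$. Let $D$ be the set of points where $F$ has an invertible derivative. The set $F(\R^n\setminus D)$ is null. Indeed, a locally Lipschitz map of $\R^n$ is differentiable almost everywhere, sends null sets to null sets, and by the area formula sends $\{\det\mathrm DF=0\}$ to a null set \cite[Chapters~2 and~3]{EG}. From now on $\theta\notin F(\R^n\setminus D)$.

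\textit{Step 1: finiteness and error bound.} Let $Y_\theta=Y\cap F^{-1}(\theta)$. Lemma~\ref{lem:shadow} with $e=0$ shows that $\cS=W(Y_\theta)$, and this set is non-empty by Theorem~\ref{thm:cluster}. For each $\bar y\in D$ there is an integer $i\ge1$ such that
\begin{equation}
\label{eq:expand}
|y-\bar y|\le i\,|F(y)-F(\bar y)|\qquad\text{whenever }|y-\bar y|\le1/i .
\end{equation}
So the compact set $Y_\theta$ is discrete, hence finite. Outside a neighborhood of $Y_\theta$, the function $|F-\theta|$ has a positive lower bound on $Y$. Consequently $\dist(y,Y_\theta)\le A_\theta|F(y)-\theta|$ on $Y$, for some $A_\theta$. With Lemma~\ref{lem:shadow} and the Lipschitz continuity of $W$, this gives \eqref{eq:EB}.

\textit{Step 2: the stationary values are distinct.} For each $i$, cut the set of points $\bar y\in Y$ satisfying \eqref{eq:expand} into finitely many pieces of diameter at most $1/i$. These countably many pieces cover $D\cap Y$, and on each of them $F$ has a Lipschitz inverse. Let $y_1$ and $y_2$ be two of these inverses, restricted to parameters in $K$. For $a=1,2$, put $w_a(\theta)=W(y_a(\theta))$ and $J_a(\theta)=\phi^\theta(w_a(\theta))$, and let $\pi_a(\theta)$ be the vector $\pi$ attached to $(w_a(\theta),\theta)$. It is enough to prove that
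\[
E=\{\theta:\ y_1(\theta)\ne y_2(\theta),\ J_1(\theta)=J_2(\theta)\}
\]
is null. The maps $w_a$ and $\pi_a$ are Lipschitz. By \eqref{eq:weakconvex} at the stationary point $w_a(\theta')$, and then by Lemma~\ref{lem:state}(ii),
\[
J_a(\theta')\le\phi^{\theta'}(w_a(\theta))+O(|\theta'-\theta|^2)=J_a(\theta)+\sclr{\pi_a(\theta),\theta'-\theta}+O(|\theta'-\theta|^2).
\]
Exchanging $\theta$ and $\theta'$ gives the reverse inequality. Hence
\[
\sclr{\pi_1(\theta)-\pi_2(\theta),\theta'-\theta}=O(|\theta'-\theta|^2)\qquad\text{for }\theta,\theta'\in E .
\]
The pair $(\theta,\pi)$ determines $(x,p)(0)$ in family (I) and $(x,p)(T)$ in family (II). It therefore determines the solution of \eqref{eq:ham}, so $\pi_1\ne\pi_2$ on $E$. For $\theta\in E$, the set $E\cap B(\theta,t)$ thus lies in a slab of width $O(t^2)$. So $E$ has density zero at each of its points, and it is null by Lebesgue's density theorem.
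\end{proof}

\subsection{Convergence and complexity of the DRS method}

For fixed $(C,\bar\gamma,\beta)$, we define
\[
\cN(\theta,\eps)=\sup\ \#\{k:\ r_k>\eps\},
\]
where the supremum is over all runs for the parameter $\theta$. In particular, the initial guess may depend on $\theta$ in any way. We write $\int^*$ for the upper integral.

\begin{theo}
\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and consider family \textup{(I)} or \textup{(II)}.
\begin{enumerate}
\item For all $\theta\in\Theta$ outside a null set, which does not depend on the inputs of the algorithm, Problem~\ref{pb:main} has finitely many stationary points. Moreover, in every run, $v^{(k)}$ and $w^{(k)}$ converge linearly in $L^\infty$ to one of them.
\item For each compact $K\subset\Theta$, there are a constant $M$ and a Borel function $\kappa\colon K\to[0,\infty]$ such that, for all $\theta\in K$, $\eps\in(0,1/2]$ and $\lambda>0$,
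\[
\cN(\theta,\eps)\le\kappa(\theta)\log\frac1\eps,\qquad
\vol\{\kappa>\lambda\}\le\frac M\lambda,\qquad
\int_K^*\cN(\theta,\eps)\dd\theta\le M\log\frac1\eps .
\]
\item For $0<s<n$, we have $\cN(\theta,\eps)=O(\eps^{-s})$ for all $\theta$ outside an $\mathscr H^{n-s}$-null set. The set of $\theta$ for which some run satisfies $\sum_k\norm{u^{(k+1)}-u^{(k)}}=\infty$ has Hausdorff dimension at most $n-1$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Let $\phi^\theta$ be nondegenerate, which holds almost everywhere by Proposition~\ref{prop:generic}. By Proposition~\ref{prop:wp}, Lemma~\ref{lem:linear} applies once the stepsize has stabilized. It gives linear convergence in $\cH$. Appendix~\ref{app:uniform} shows that this implies linear convergence in $L^\infty$.

(ii) Let $\eps_i=2^{-i}\bar r$ for $i\ge0$. By Proposition~\ref{prop:count},
\begin{equation}
\label{eq:dyadic}
\cN(\theta,\eps)\le M\sum_{i:\ \eps_i>\eps}\eps_i^{-n}\mu\big(B(\theta,M\eps_i)\big),
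\end{equation}
and the sum has at most $M\log(1/\eps)$ terms. Fubini's theorem gives $\int_{\R^n}\mu(B(\theta,t))\dd\theta=\mu(\R^n)\vol(B(0,t))$. So each term has integral at most $M$, which proves the third inequality.

For $0\le s<n$, consider the lsc function
\[
m_s(\theta)=\sup_{t>0}t^{s-n}\mu(B(\theta,t)).
\]
By Vitali's covering lemma, there are disjoint balls $B(\theta_l,t_l)$ with $\lambda t_l^{n-s}<\mu(B(\theta_l,t_l))$ such that the balls $B(\theta_l,5t_l)$ cover $\{m_s>\lambda\}$. Hence
\begin{equation}
\label{eq:vitali}
\sum_l(5t_l)^{n-s}\le5^n\mu(\R^n)/\lambda .
\end{equation}
For $s=0$ this is the Hardy-Littlewood maximal inequality. By \eqref{eq:dyadic}, we can take $\kappa=Mm_0$.

(iii) It suffices to consider $\theta\in K$. Letting $\lambda\to\infty$ in \eqref{eq:vitali} shows that $\{m_s=\infty\}$ is $\mathscr H^{n-s}$-null. If $m_s(\theta)<\infty$, the $i$-th term of \eqref{eq:dyadic} is $O(\eps_i^{-s})$, so $\cN(\theta,\eps)=O(\eps^{-s})$. If moreover $s<1$, then $\sum_kr_k=O(\sum_i\eps_i^{1-s})$ is finite. A parameter with a run of infinite length thus belongs to $\{m_s=\infty\}$ for every $s\in(0,1)$, which gives the last claim.
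\end{proof}

\begin{rema}
Point (ii) gives $\min_{i\le k}r_i\le e^{-k/\kappa(\theta)}$ for all $k\ge\kappa(\theta)\log2$ and every initial guess. This should be compared with the rate $o(k^{-1/2})$ of \cite{TP,CMP}. In (iii), finite length makes $u^{(k)}$ converge. So do $v^{(k)}$ and $w^{(k)}$ if the final stepsize satisfies $\gamma\Lambda<1$, since $\mathrm{Id}+\gamma\nabla\phi_1$ then has a Lipschitz inverse on its image of $\cB$. As in \cite{CMP}, the limit is only claimed to be stationary.
\end{rema}

\section{Examples}
\label{sec:examples}

\paragraph*{Scenario trees with sampled targets}
Consider a tree with $S$ scenarios, of probabilities $\varpi_i>0$, with states in $\R^N$ and a compact convex control set. Suppose that the data of each scenario satisfy Assumption~\ref{ass:1} with a strongly convex control cost. Let the final cost of scenario $i$ contain an additional term $\lambda_i|x-d_i|^2$ with $\lambda_i>0$. Stacking the scenarios gives Problem~\ref{pb:main} with $n=NS$. Multiplying the $i$-th control by $\sqrt{\varpi_i}$ turns the probability-weighted inner product into the usual one. Up to an additive constant, the targets $d=(d_1,\dots,d_S)$ enter as in family (II), with $\theta_i=-2\varpi_i\lambda_id_i$ and $\Theta=\R^n$. Theorem~\ref{thm:main} thus yields the following.

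\begin{coro}
Fix any initial state, and draw $d$ from a law with a density. Almost surely, every run converges linearly in $L^\infty$ to a stationary non-anticipative control. If the density is bounded by $P$ and supported in a fixed compact set, the upper expectation of $\cN(\theta,\eps)$ is at most $MP\log(1/\eps)$ for $\eps\le1/2$.
\end{coro}

The numerical example of \cite{CMP} has this form. The linear rate observed there is thus the behavior for almost all targets, although we make no claim about one particular choice. The constant $M$ depends on the number of scenarios.

\begin{rema}
On a tree the stacked initial state lies on a diagonal of $\R^{NS}$, which is why we use family (II). Varying only the common initial state does not give nondegeneracy. Take $\dot x=u\in[-1,1]$ on $[0,2]$, two equiprobable scenarios revealed at time $1$, and the cost $\frac12\int_0^2u^2\dd t-\frac12x(2)^2$, modified for $|x(2)|>4$. For $|x_0|<1$ and all small $b$, the control equal to $-x_0$ on $(0,1)$ and to $-x_0\pm b$ on $(1,2)$ is stationary.
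\end{rema}

\paragraph*{A source of explicit runs}
Let each $\psi_j$ be the indicator of $\{|\cdot|\le\rho\}$, and let $\nabla\phi_1$ be $\Lambda$-Lipschitz on $\cH$. Choose $\bar\gamma=\gamma\le\min(1,\delta/\Lambda)$ and $C\ge\rho\sqrt T$. Suppose that
\begin{equation}
\label{eq:ppa}
U_{k+1}+\gamma\nabla\phi_1(U_{k+1})=U_k,\qquad\norm{U_k}_\infty\le\rho/3\qquad(k\ge0).
\end{equation}
The step from $U_k$ gives $v=U_{k+1}$ by strong convexity of the proximal problem. Then $w=2v-U_k$ and $u^+=v$, and all tests are passed. So $u^{(k)}=U_k$, $v^{(k)}=U_{k+1}$ is a run.

We mostly apply this to the following \emph{model problem}: $m=n$, $T=1$, $\dot x=u$, $x_0=0$, $\ell_0=\frac12|\cdot|^2$, $\ell_1=0$, $\rho=9\sqrt n$ and $g=g_0+\Phi$. Here $g_0$ is a fixed smooth function, equal to $-\frac12|x|^2$ on $[-4,4]^n$ and to $\frac12|x|^2$ outside a compact set, and $\Phi$ is $C^{1,1}$ with compact support. The assumptions of \cite{CMP} hold, and $\Lambda$ depends only on a bound for the $C^{1,1}$ norm of $\Phi$. In family (II), at a constant control $y\in[-3,3]^n$, the gradient $\nabla\phi_1(y)$ is the constant $\nabla\Phi(y)+\theta$.

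\paragraph*{Sharpness of the complexity bounds}

\begin{prop}
\label{prop:lower}
Let $n\ge1$ and $K=[-1,1]^n$.
\begin{enumerate}
\item There are model problems indexed by $\sigma\in\{\frac12,\frac13,\dots\}$, with $\gamma$ and the $C^{1,1}$ bound on $\Phi$ independent of $\sigma$, such that
\[
\cN(\theta,\eps)\ge\frac1{2\gamma\sigma^n}\log\frac1\eps\qquad\text{for }\theta\in[-\sigma/4,0]^n,\quad\eps\le(\gamma\sigma^n/3)^2 .
\]
\item For each $s\in(0,1)$, there are a model problem and a subset of $K$ of Hausdorff dimension $n-s$ on which $\liminf_{\eps\to0}\eps^s\cN(\theta,\eps)>0$.
\end{enumerate}
\end{prop}

In (i), the constant $M$ of Theorem~\ref{thm:main}(ii) does not depend on $\sigma$. So the tail $M/\lambda$ and the bound $M\log(1/\eps)$ are both attained up to constants. In other words, when $\theta$ is uniform on a cube of side comparable to $\sigma$, the worst mean complexity for small $\eps$ is of exact order $\sigma^{-n}\log(1/\eps)$. Point (ii), applied with exponents slightly above $s$, shows that the dimension $n-s$ in Theorem~\ref{thm:main}(iii) cannot be lowered for $s<1$.

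\begin{proof}
Let $\chi$ be a fixed smooth cutoff equal to $1$ on $[-4,4]^n$.

(i) Choose smooth functions $a,b$ such that $a(t)$ and $b(t)-t$ are $1$-periodic, with $a(t)=t^2/2$ and $b(t)=0$ for $|t|\le1/3$. The function
\[
\Phi(y)=\chi(y)\Big(\sum_{i=1}^{n-1}\big(\sigma^2a(y_i/\sigma)+\sigma^{i+1}b(y_i/\sigma)\,y_n\big)+\frac{\sigma^n}2y_n^2\Big)
\]
is bounded in $C^2$ uniformly in $\sigma$. Expanding in base $1/\sigma$, write $-\theta_n=\sum_{i=1}^{n-1}j_i\sigma^{i+1}+\sigma^n\bar y$, with integers $0\le j_i<1/\sigma$ and $\bar y\in[0,1)$. Consider the segment where $y_i=\sigma j_i-\theta_i$ for $i<n$ and $|y_n|\le1$. On it, $\nabla\Phi(y)+\theta=(0,\dots,0,\sigma^n(y_n-\bar y))$. Its points with $y_n=\bar y-(1+\bar y)(1+\gamma\sigma^n)^{-k}$ therefore satisfy \eqref{eq:ppa}, and
\[
r_k\ge\gamma\sigma^n(1+\gamma\sigma^n)^{-k-1}>\sqrt\eps\,e^{-k\gamma\sigma^n}.
\]
So $r_k>\eps$ for $0\le k\le\log(1/\eps)/(2\gamma\sigma^n)$.

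(ii) Let $\nu$ be the natural probability measure of a self-similar Cantor set $E\subset[0,1]$ of dimension $1-s$. Then $\nu(B(a,t))$ is comparable to $t^{1-s}$ for $a\in E$ and $t\le1$. Hence, for a large fixed $\lambda$ and all small $t$, we have $\nu(B(a,\lambda t)\setminus B(a,t))\ge2t^{1-s}$. Let $\varphi'$ be the inverse of $a\mapsto a+\nu((-\infty,a])$. It is increasing and $1$-Lipschitz. Take $\Phi(y)=\chi(y)(\frac12\sum_{i<n}y_i^2+\varphi(y_n))$ and $\theta\in[-1,1]^{n-1}\times(-E)$.

Put $t=2\eps/\gamma$. For small $\eps$, there is an interval in $[-3,3]$, of length at least $t^{1-s}$, on which $t\le|\varphi'+\theta_n|\le\lambda t$. Start \eqref{eq:ppa} with $y_i=-\theta_i$ for $i<n$, and with $y_n$ at the end of this interval farthest from the zero of $\varphi'+\theta_n$. Only $y_n$ moves. It tends monotonically to that zero, by steps of length at most $2\lambda\eps$, and the steps that land in the interval have length at least $2\eps$. Thus $\cN(\theta,\eps)\ge t^{1-s}/(2\lambda\eps)-1$.
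\end{proof}

\paragraph*{Necessity of the exceptional set and of strict convexity}
The next construction builds on the classical spiral examples for gradient methods \cite{PM,AMA}.

\begin{prop}
\label{prop:spiral}
\leavevmode
\begin{enumerate}
\item There is a model problem with $n=2$ and $\Phi\in C^\infty$, and a run with constant initial guess, whose strong cluster points form a circle.
\item There is a problem satisfying Assumption~\ref{ass:1}, with $\ell_0=0$ and $\ell_1,g,f_0,f_1$ of class $C^\infty$, such that for every $x_0$ near $0$, some run with a smooth initial guess has no strong cluster point.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:spiral}.
\end{proof}

By (i), the hypotheses of \cite[Theorem~4.9]{CMP} do not imply convergence of the whole sequence for every parameter. By (ii), convexity alone is not enough in the second part of Theorem~\ref{thm:cluster}, nor in Theorem~\ref{thm:main}.

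\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:state}}
\label{app:state}

These estimates are standard; see also \cite[Section~6]{CMP}. We have $|\dot x|\le M(1+|u|)(1+|x|)$, so Gronwall's lemma bounds $x$. It then bounds $p$, which solves a linear equation. With $\xi=x'-x$, we get
\[
|\dot\xi|\le M\big((1+|u|)|\xi|+|u'-u|\big),\qquad
|\dot p'-\dot p|\le M\big((1+|u|)(|\xi|+|p'-p|)+|u'-u|\big).
\]
Moreover $|\xi(0)|\le d$ and $|p'(T)-p(T)|\le M|\xi(T)|+d$. Two more uses of Gronwall's lemma give (i).

Next, $\dot\xi=\mathrm D_xf(u,x)\xi+f_1(x)(u'-u)+\varrho$, where $|\varrho|\le M((1+|u|)|\xi|^2+|\xi||u'-u|)$. Thus $\int_0^T|\varrho|\dd t\le Md^2$. Integrating the derivative of $\sclr{p,\xi}$ yields
\[
\int_0^T\sclr{\nabla\ell_1(x),\xi}\dd t+\sclr{p(T),\xi(T)}=\sclr{p(0),\xi(0)}+\sclr{z,u'-u}+O(d^2).
\]
In family (I), the left-hand side is $G^{\theta'}(u')-G^\theta(u)+O(d^2)$ and $\xi(0)=\theta'-\theta$. In family (II), it is $G^{\theta'}(u')-G^\theta(u)-\sclr{x(T),\theta'-\theta}+O(d^2)$ and $\xi(0)=0$. This proves (ii).

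If $u_k\rightharpoonup u$, then $(x[u_k],p[u_k])$ is bounded in $H^1$, hence relatively compact for uniform convergence. The state and costate equations are affine in the control, so their integral forms pass to the limit. By uniqueness, the only cluster point is $(x[u],p[u])$. This gives (iii).

\subsection{Uniform convergence in Theorem~\ref{thm:main}(i)}
\label{app:uniform}

Let $\bar w$ be the limit, $\gamma$ the final stepsize and $\bar u=\bar w+\gamma\nabla\phi_1(\bar w)$. By Lemma~\ref{lem:state}, $\eta_k:=\norm{z[v^{(k)}]-z[\bar w]}_\infty$ tends to zero linearly. We work at a fixed time, outside a null set, and drop the index $k$. Put
\[
\tilde u=u-\bar u,\quad\tilde u^+=u^+-\bar u,\quad\tilde v=v-\bar w,\quad\tilde w=w-\bar w,\quad d=v-w,
\]
and $q=\nabla\ell_0(v)-\nabla\ell_0(\bar w)+z[v]-z[\bar w]$. Then $\tilde u=\tilde v+\gamma q$ and $\tilde u^+=\tilde w+\gamma q$.

The vector $d/\gamma-q$ is the difference of subgradients of $\psi(t,\cdot)$ at $w$ and at $\bar w$. Hence $\gamma\sclr{q,\tilde w}\le\sclr{d,\tilde w}$. Convexity of $\ell_0$ gives $\sclr{q,\tilde v}\ge-\eta_k|\tilde v|$. Since $\tilde v=\tilde w+d$,
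\[
|\tilde u^+|^2-|\tilde u|^2=|\tilde w|^2-|\tilde v|^2+2\gamma\sclr{q,\tilde w-\tilde v}\le-|d|^2+2\gamma\eta_k|\tilde v| .
\]
The corresponding difference of subgradients of $h(t,\cdot)$ is $d/\gamma+\nabla\ell_0(w)-\nabla\ell_0(v)-z[v]+z[\bar w]$. Strong convexity then gives $\alpha|\tilde w|\le M|d|+\eta_k$, and so
\begin{equation}
\label{eq:ptEB}
|\tilde u|+|\tilde v|+|\tilde w|\le M(|d|+\eta_k).
\end{equation}
By Young's inequality and \eqref{eq:ptEB}, for some $c\in(0,1)$ independent of $t$ and $k$,
\[
|\tilde u^+|^2\le|\tilde u|^2-\tfrac12|d|^2+M\eta_k^2\le(1-c)|\tilde u|^2+M\eta_k^2 .
\]
So $\norm{u^{(k)}-\bar u}_\infty$ tends to zero linearly. The first inequality gives the same for $d$, and \eqref{eq:ptEB} gives it for $\tilde v$ and $\tilde w$.

\subsection{Proof of Proposition~\ref{prop:spiral}}
\label{app:spiral}

\textit{Step 1: coordinates along a spiral.} Identify $\R^2$ with $\mathbb C$, and set $\Gamma(s)=(1+1/s)e^{is}$ and $s^-=s-e^{-s}$. Given a large $s_0$, define $s_{k+1}$ by $s_{k+1}^-=s_k$. Then $s_k\uparrow\infty$ and $s_{k+1}-s_k\to0$. The cluster points of $\Gamma(s_k)$ therefore fill the unit circle.

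The map $(s,\nu)\mapsto\Gamma(s)+\nu e^{is}$ is a diffeomorphism from $\{s>4,\ |\nu|<s^{-2}\}$ onto its image, because $\frac1s-\frac1{s+2\pi}>\frac2{s^2}$. All derivatives of its inverse are bounded, since $s$ is a branch of $\arg y$ and $\nu=|y|-1-1/s$. Let $\omega(s,\nu)=\omega_1(s-s_0)\omega_2(s^2\nu)$ with $\omega_1,\omega_2$ smooth. We take $\omega_1=0$ on $(-\infty,-1]$, $\omega_1=1$ on $[-\frac12,\infty)$, and $\omega_2$ supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$.

Call a smooth function of $s$ \emph{rapidly decreasing} if it decays, with all its derivatives, faster than every power of $s$. If $A_0$ and $A_1$ are rapidly decreasing, then
\[
\Phi=\omega(s,\nu)\big(A_0(s)+\nu A_1(s)\big),
\]
extended by zero, belongs to $C_c^\infty(\R^2)$. Indeed, all its derivatives vanish faster than any power of the distance to the unit circle. Each of its $C^l$ norms tends to zero as $s_0\to\infty$.

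\textit{Step 2: proof of (i).} Take $\theta=0$, and fix $\gamma$ admissible for all model problems with $\norm\Phi_{C^2}\le1$. The function $V(s)=(\Gamma(s^-)-\Gamma(s))/\gamma$ is rapidly decreasing. Choose
\[
A_0(s)=-\int_s^\infty\sclr{V,\Gamma'},\qquad A_1(s)=\sclr{V(s),e^{is}},
\]
and $s_0$ so large that $\norm\Phi_{C^2}\le1$. For $s\ge s_0$, the vectors $\nabla\Phi(\Gamma(s))$ and $V(s)$ have the same inner products with the independent vectors $\Gamma'(s)$ and $e^{is}$. So they are equal, and the constant controls $U_k=\Gamma(s_k)$ satisfy \eqref{eq:ppa}.

\textit{Step 3: proof of (ii).} Take $\gamma=1$ and $T=2$. Choose $b_1\in C_c^\infty((0,1))$ with $\int b_1^2=1$, and $b_2\in C_c^\infty((1,2))$ with $\int|b_2|=1$. The state is $(y,\eta,c)\in\R^2\times\R\times\R$, the control is $(u_1,u_2)\in\R^2\times\R$, and
\[
\dot y=b_1(c)u_1,\qquad\dot\eta=u_2,\qquad\dot c=1 .
\]
Let $x_0=(y_0,\eta_0,c_0)$ with $|y_0|,|\eta_0|\le1$, and with $c_0$ so small that $(c_0,c_0+2)$ contains the supports of $b_1$ and $b_2$. We use $c=c_0+t$ as time variable.

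Set $E(s,c)=b_2(c)\sin(sc)$ and $Z(s,c)=E(s^-,c)-E(s,c)$. All derivatives of $Z$ decay rapidly in $s$, uniformly in $c$. As in Step~1, $\zeta(y,c)=\omega(s,\nu)Z(s,c)$ defines a function in $C_c^\infty(\R^2\times(1,2))$, whose $C^l$ norms tend to zero as $s_0\to\infty$. Define $V$, $A_1$ and $\Phi$ as in Step~2, except that $A_0$ is now the rapidly decreasing function with
\[
A_0'(s)=\sclr{V(s),\Gamma'(s)}-\int\partial_sZ(s,c)E(s,c)\dd c .
\]
Let $\chi\in C_c^\infty(\R)$ be the identity on $[-3,3]$, and take $g=\Phi(y)$ and $\ell_1=-\partial_c\zeta(y,c)\chi(\eta)$. These data do not depend on $x_0$. The state is an affine function of the control, with linear part bounded uniformly in $x_0$. So for large $s_0$, $\nabla\phi_1$ is $\delta$-Lipschitz on $\cH$.

For $c\ge1$, the component $y$ equals its final value $y_T=y_0+\int b_1u_1\dd c$. If $\int|u_2|\dd c<2$, then $|\eta|\le3$, and an integration by parts gives
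\[
\phi_1(u)=\Phi(y_T)+\int\zeta(y_T,c)u_2(c)\dd c .
\]
Consider the smooth control $U(s)=\big(b_1\,(\Gamma(s)-y_0),\,E(s,\cdot)\big)$ for $s\ge s_0$. It gives $y_T=\Gamma(s)$. By the choice of $A_0$ and $A_1$, the gradient of $y\mapsto\Phi(y)+\int\zeta(y,c)E(s,c)\dd c$ at $\Gamma(s)$ is $V(s)$. Hence $\nabla\phi_1(U(s))=(b_1V(s),Z(s,\cdot))$, that is,
\[
U(s)+\nabla\phi_1(U(s))=U(s^-).
\]
For $\rho$ large enough, $U_k=U(s_k)$ satisfies \eqref{eq:ppa}. Its second component $b_2(c)\sin(s_kc)$ tends weakly to zero, while its norm tends to $\norm{b_2}/\sqrt2>0$. So this run has no strong cluster point.

\end{document}
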